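# Complexity of Selecting Test States with an Oracle for Transition Assignment

Claude

*Autonomous unpublished manuscript*

Gold (1978) divided the construction of a minimum automaton from given data $D$ into two tasks: selecting a set of test states, and assigning transitions to it. He left open the complexity of the first task when an oracle decides the second. Here the oracle is consulted only about the given $D$, and all sets of test states are prefix-complete. State selection is then shown to have a polynomial time approximation scheme, although exact selection is *NP*-hard even with two input and two output letters. For a fixed input alphabet and data of size $N$, polynomial time suffices for relative error $O(1/\log\log N)$ plus $O(\log N)$ additional test states. Under the exponential time hypothesis this relative error is optimal up to a constant factor, and the scheme's doubly exponential dependence on $1/\epsilon$ cannot be avoided. These last two bounds use two input letters and an unrestricted output alphabet.

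*Contents.* 1. *Introduction.* 2. *Summary of Complexity Results.* 3. *Terminology and Notation.* 4. *Theorem 1: Test States Can Be Chosen without Reading the Outputs.* 5. *Theorem 2: State Selection Has an Approximation Scheme.* 6. *Theorem 3: Data for Which the Oracle Is of No Help.* 7. *Theorem 4: State Selection Is NP-Hard, and the Scheme Is Optimal.*

## 1. INTRODUCTION

### *State Selection*

A set $T$ of input strings, called test states, is *feasible* for data $D$ if some automaton agrees with $D$ and has all of its states reachable by $T$. Gold (1978) proved that deciding feasibility, his *transition assignment question*, is *NP*-complete. He then supposed that an oracle for this question is available and asked for a feasible $T$ of minimum cardinality. This is the *state selection problem*. He showed that deleting test states for as long as the oracle permits need not give a minimum set, and he left open whether the problem is *NP*-complete.

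### *How Close to Minimum Can the Oracle Bring Us?*

Deletion can fail by any margin. Let $D$ consist of $01\to1$ and of $1^i\to0$ for $1\le i\le j$. Both $\{\phi,0\}$ and $\{\phi,1,\dots,1^j\}$ are feasible, where $\phi$ is the null string. Nothing can be deleted from the end of the second set, since all remaining states would answer 0 to input 1.

At the other extreme, exhaustive search finds a minimum set, but the number of oracle calls is exponential in the number of states. The question of this paper is how small a feasible set can be found in polynomial time.

### *Earlier Work*

Work since 1978 has treated the identification problem as a whole. Angluin (1978) proved hardness for nearly complete data, and Dumitru *et al.* (2026) proved it for the prefixes of a single string. Lingg *et al.* (2022) discuss the passage from Gold's Mealy machines to acceptors.

For acceptors, Pitt and Warmuth (1993) showed that unless $P=NP$ no polynomial time algorithm always finds a consistent automaton whose size is bounded by a fixed polynomial in the minimum. Chalermsook *et al.* (2014) obtained a nearly linear inapproximability factor in terms of the sample size, assuming $NP\ne RP$.

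These theorems give no lower bound in the presence of the oracle, which answers *NP*-complete questions about the very data at hand. I know of no earlier approximation algorithm or hardness result for state selection.

Several ingredients below are borrowed. Cutting a graph into small pieces is a method of Lipton and Tarjan (1980). Describing it by the frequencies of those pieces occurs in Newman and Sohler (2013). Rounding an instance so that its configurations can be enumerated is familiar from Fernandez de la Vega and Lueker (1981). The wires of Sect. 6 lengthen the gadget for partition into triangles in Garey and Johnson (1979). States threaded along the letter 1 and probed by the letter 0 appear in Gold's own reduction.

## 2. SUMMARY OF COMPLEXITY RESULTS

### *Use of the Oracle*

Two conventions hold throughout. First, the oracle is asked only about the given $D$. If it could be asked about other data it would be an oracle for all of *NP*, and selection would trivially take polynomial time.

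Second, sets of test states are prefix-complete. These are the sets for which Gold shows transition assignment to be equivalent to filling the holes of a data matrix. They are also the sets maintained by his augmentation and deletion procedures.

### *Approximate Selection Is Easy*

Let $\mathrm{opt}$ be the least number of states of an automaton which agrees with $D$, and let $N$ be the size of $D$. For two input letters, Theorem 1 gives a single explicit set of at most $2n+\log_2N$ test states which is feasible whenever $\mathrm{opt}\le n$.

Theorem 2 improves the factor 2 to $1+\epsilon$, for arbitrary alphabets. Thus the strong inapproximability of automaton identification is due entirely to transition assignment.

### *Exact Selection Is Hard*

Theorem 3 constructs data for which every sufficiently large set is feasible, while any smaller feasible set displays a solution to a hard problem. On such data the oracle can be simulated until the problem has been solved. Theorem 4 draws the consequences.

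For two input letters and unrestricted outputs, and allowing $\log_2N+1$ additional test states, the best ratio attainable in polynomial time is

$$1+\Theta(1/\log\log N),$$

assuming the exponential time hypothesis.

### *What Is Not Settled*

With only two output letters, the lower bound proved here on the relative error is of order $(\log\log N)^{-6}$, so a gap remains. The lower bounds also depend on prefix-completeness. They do not cover an oracle which accepts arbitrary sets of strings.

## 3. TERMINOLOGY AND NOTATION

### *Test Sets*

The input alphabet $U$ has $p\ge2$ letters, and $Y$ is the output alphabet. A *test set* is a nonempty finite subset of $U^*$ containing all prefixes of its members. It is regarded as a tree, with $u$ the *parent* of $ua$ for $a\in U$.

Listing in breadth-first order which children are present shows that there are at most $\binom{pj}{j-1}\le(ep)^j$ test sets with $j$ members. Hence there are at most $(ep)^{j+1}$ with at most $j$ members.

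### *Automata and Data*

An automaton is a deterministic Mealy machine with an initial state, and $s_u$ is the state reached by $u$. Data $D$ is a nonempty finite set of statements $ua\to y$, with distinct input strings $ua$. An automaton *agrees* with $D$ if in each case the output of $s_u$ on $a$ is $y$.

The *size* $N$ is the total length of the input strings of $D$. The alphabets are read off from $D$, so $p\le N$. Put

$$\ell=\lfloor\log_pN\rfloor+1.$$

Other logarithms are to base 2.

### *Feasibility and Selection*

A test set $T$ is *feasible* if some automaton agrees with $D$ and each of its states is $s_u$ for some $u\in T$. Such an automaton has at most $|T|$ states. Conversely, a spanning tree of a minimum automaton is a feasible test set. So the least size of a feasible test set is $\mathrm{opt}$. The tree of proper prefixes of the input strings shows that $\mathrm{opt}\le N$.

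A *selection algorithm* is a deterministic algorithm which reads $D$, may ask whether any test set is feasible for $D$, and returns a feasible test set. Writing a question takes time, but the answer is free.

The *exponential time hypothesis* (ETH) of Impagliazzo and Paturi (2001) implies that 3-satisfiability with $V$ variables cannot be decided in time $2^{o(V)}$.

## 4. THEOREM 1. TEST STATES CAN BE CHOSEN WITHOUT READING THE OUTPUTS

### *Grafting*

Since $p^\ell>N$, some string $z$ of length $\ell$ is not a prefix of any input string of $D$. It can be found in polynomial time. The data say nothing about what follows $z$, so this part of an automaton can be used to give access to the rest.

Let $P_1,\dots,P_h$ be test sets, called *pieces*. Start with $\{z\}$, and $\lceil(h-1)/(p-1)\rceil$ times replace a string by its $p$ children. Choose $h$ of the resulting strings, $x_1,\dots,x_h$. None is a prefix of another. Let $Q$ be the set of their proper prefixes, and put

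$$T(P_1,\dots,P_h)=Q\cup x_1P_1\cup\dots\cup x_hP_h.$$

This is a test set, and

$$|T(P_1,\dots,P_h)|\le \ell+\Big\lceil\frac{h-1}{p-1}\Big\rceil+\sum_i|P_i|.\tag{1}$$

**THEOREM 1.** *Suppose an automaton agrees with $D$ and has states $q_1,\dots,q_h$ such that every state is reached from some $q_i$ by a string of $P_i$. Then $T(P_1,\dots,P_h)$ is feasible.*

**COROLLARY.** *For each $n$ there is a test set of size at most $n+\lceil(n-1)/(p-1)\rceil+\ell$, depending only on $n$, $U$ and $z$, which is feasible whenever $\mathrm{opt}\le n$.*

*Proof.* Let $s_u$ refer to the given automaton. Add the members of $Q$ as new states, and make $\phi\in Q$ the initial state. A new state $u$ has the same outputs as $s_u$. On input $a$ it moves to $ua$ if $ua\in Q$, to $q_i$ if $ua=x_i$, and to $s_{ua}$ otherwise.

By induction, a string $u$ which does not begin with $z$ leads either to the new state $u$ or to $s_u$. So the enlarged automaton agrees with $D$. The new states are reached by $Q$ and the old ones by the sets $x_iP_i$.

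For the corollary take $n$ pieces equal to $\{\phi\}$. ∎

## 5. THEOREM 2. STATE SELECTION HAS AN APPROXIMATION SCHEME

**THEOREM 2.** (a) *For fixed $p$ and $0<\epsilon\le1$, there is a selection algorithm which guarantees $|T|\le(1+\epsilon)\,\mathrm{opt}+\ell$ in time $2^{2^{O(1/\epsilon)}}N^{O(1)}$. In particular, for a constant $C$ depending on $p$, polynomial time suffices for*

$$|T|\le\Big(1+\frac{C}{\log\log N}\Big)\mathrm{opt}+\ell .$$

(b) *For every fixed $\epsilon>0$ and arbitrary alphabets, there is a polynomial time selection algorithm which guarantees $|T|\le(1+\epsilon)\,\mathrm{opt}$. For fixed $p$ its time is $2^{2^{O(1/\epsilon)}}N^{O(1/\epsilon)}$.*

*In both cases the questions can be prepared in advance from the input strings of $D$.*

### *Proof of* (a)

Put $k=\lceil3/\epsilon\rceil$ and $M=pk$. Call a test set with at most $M$ members a *shape*. Let $K\le(ep)^{M+1}$ be the number of shapes.

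For each $n=1,\dots,N$ put $\delta=\lfloor n/(kKM)\rfloor+1$. Form every nonempty list of pieces in which the number of occurrences of each shape is a multiple of $\delta$ and is less than $n+\delta$. The order of a list is disregarded. Ask the oracle about the grafted set of each list, and return the smallest feasible one.

There are at most $N(kKM+2)^K$ questions, each of length polynomial in $N$, $K$ and $M$. This gives the stated time. If $\epsilon=C/\log\log N$ with $C$ large enough, then $K=O(\sqrt{\log N})$ and the time is polynomial.

Now let $n=\mathrm{opt}$, and take a spanning tree of a minimum automaton. While at least $k$ vertices remain, cut off the subtree at a deepest vertex whose subtree has at least $k$ vertices. Each subtree so removed has at most $p(k-1)+1\le M$ vertices. Including any remainder, there are at most $n/k+1$ pieces, of total size $n$. They satisfy the hypothesis of Theorem 1, with their roots as the $q_i$.

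Add pieces to round the multiplicity of each shape up to a multiple of $\delta$. The hypothesis remains true, with arbitrary $q_i$ for the added pieces. At most $K(\delta-1)\le n/(kM)$ pieces are added, of total size at most $n/k$.

The resulting list is among those tried, and it has $h-1\le2n/k$. By (1), its grafted set has size at most $\ell+n+3n/k\le(1+\epsilon)n+\ell$. ∎

### *Proof of* (b)

Assume $\epsilon\le1$. If $p-1\ge1/\epsilon$, try the sets of the corollary to Theorem 1 for $n=1,\dots,N$. Otherwise $p$ is bounded in terms of $\epsilon$, and (a) applies. Either way a feasible set of size at most $(1+\epsilon)\,\mathrm{opt}+\ell+1$ is found.

Also try all test sets of size at most $(\ell+1)/\epsilon$. There are $N^{O(1/\epsilon)}$ of them, since $p^{\ell+1}\le N^3$. If $\mathrm{opt}\le(\ell+1)/\epsilon$, a minimum set is among them. If not, then $\ell+1<\epsilon\,\mathrm{opt}$ and the ratio is at most $1+2\epsilon$. Replace $\epsilon$ by $\epsilon/2$. ∎

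## 6. THEOREM 3. DATA FOR WHICH THE ORACLE IS OF NO HELP

### *The Matching Question*

An instance consists of disjoint sets $Z_1,Z_2,Z_3$, of $q$ *elements* each, and a set $W\subseteq Z_1\times Z_2\times Z_3$ of triples. Each element lies in at most three triples. A *matching* is a set of pairwise disjoint triples.

Petrank (1994), strengthening Kann (1991), proved that for some constant $\gamma>0$ it is *NP*-hard to distinguish instances with a matching of size $q$ from instances in which every matching has size at most $(1-\gamma)q$. We may assume that $q$ is large and $W$ is nonempty.

The construction has an even parameter $d$. It is a large constant if outputs may be integers, and it is $\Theta(\log q)$ if $Y=\{0,1\}$.

**THEOREM 3.** *From a matching instance one can compute in polynomial time integers $n,m,\Lambda_0$ with*

$$n=O(d^2q\log q),\qquad m-n=\Omega(q/d^3),\qquad 2q\le\Lambda_0\le q^{O(1)}.$$

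*For any $\Lambda\ge\Lambda_0$ one can compute, in time polynomial in $\Lambda$, data over $U=\{0,1\}$ of size $\Lambda/2\le N\le2\Lambda^2$ with the following properties.*

1. *Every test set with at least $m$ members is feasible.*
2. *If there is a matching of size $q$, then $\mathrm{opt}\le n$.*
3. *A polynomial time procedure produces a matching from any test set $T$. If $T$ is feasible and $|T|<m$, this matching has more than $(1-\gamma)q$ triples.*

The data will lie along a periodic string. One way to realize them is a cycle which follows a single period. It uses only one transition at each state, so it can be fitted to any tree. A smaller automaton must use both transitions at nearly all of its states. Its spanning trees are then almost forced, and they spell out a matching.

### *Periodic Data*

Let $v$ be a binary word of length $m$ which is not a power of a shorter word. Write $vvv\cdots=w_0w_1w_2\cdots$, and let $r$ be a prime. The *node* $x\ge0$ is identified with the prefix $w_0\cdots w_{x-1}$. Its *position* is $x\bmod m$ and its *copy* is $\lfloor x/m\rfloor\bmod r$.

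Let $\mu$ be a partial function from nodes to $Y$, with period $rm$, which never gives different values to two nodes in the same position. Let $\Lambda\ge\Lambda_0=r^2m$. For each node $x<\Lambda$ the data contain

$$w_0\cdots w_{x-1}0\to\mu(x)\quad\text{if $\mu(x)$ is defined},$$

$$w_0\cdots w_{x-1}1\to w_x\quad\text{if the copy of $x$ equals $w_x$}.$$

**LEMMA 1.** *Every test set $T$ with $|T|\ge m$ is feasible.*

*Proof.* Choose $u_0=\phi,u_1,\dots,u_{m-1}$ in $T$ as follows. Let $u_{j+1}=u_jw_j$ if this string is in $T$. It has not been chosen before, because its parent was chosen last. Otherwise let $u_{j+1}$ be any unchosen member of $T$ whose parent has been chosen.

Take states $0,\dots,m-1$, with initial state 0. Let $j$ move on $w_j$ to $j+1\bmod m$. Whenever $u_j=u_ia$, let $i$ move on $a$ to $j$. These requirements are consistent, since $u_j=u_iw_i$ implies $j=i+1$.

Give state $j$ the outputs prescribed for nodes in position $j$, and complete the automaton arbitrarily. It agrees with the data, and $u_j$ reaches $j$. ∎

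**LEMMA 2.** *In an automaton with fewer than $m$ states which agrees with the data, distinct nodes below $rm$ in the same position reach distinct states.*

*Proof.* Suppose $s_x=s_{x+jm}$ with $0<j<r$ and $x<rm$. Then $s_y=s_{y+jm}$ for all $y\ge x$.

For $x\le y<x+jm$, the nodes $y+ijm$ with $0\le i<r$ are below $r^2m$. They lie one in each copy, since $r$ is prime. Hence the output of $s_y$ on input 1 is $w_y$. By periodicity this holds for all $y\ge x$.

So if $s_y=s_{y'}$ with $y,y'\ge x$, then $w_y=w_{y'}$ and $s_{y+1}=s_{y'+1}$, and so on forever. Since $v$ is not a power, $y\equiv y'\pmod m$. The automaton therefore has at least $m$ states. ∎

### *Wires*

Put $k=\lceil\log 3q\rceil+1$. We define a graph $H_0$ whose vertices, called *units*, have types 1, 2, 3, taken modulo 3.

Each element of $Z_i$ is a unit of type $i$. For each triple $t=(z_1,z_2,z_3)$ and each $i$ there is a *wire* of new units $g_1,\dots,g_{3k+6}$, where $g_j$ has type $i+j$. Writing $g_0=z_i$, join $g_j$ to $g_{j'}$ whenever $0<|j-j'|\le2$. Also join the last units of the three wires of $t$, forming the *end triangle* of $t$.

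Degrees are at most 6, and adjacent units have different types. The only triangles are the end triangles and the sets $\{g_j,g_{j+1},g_{j+2}\}$.

Suppose disjoint triangles cover all wire units of $t$. Working along a wire from $g_1$ shows that it is covered in one of two ways.

- *Off:* by $\{g_1,g_2,g_3\},\dots,\{g_{3k+4},g_{3k+5},g_{3k+6}\}$.
- *On:* by $\{g_0,g_1,g_2\}$, the *links* $L_j=\{g_{3j},g_{3j+1},g_{3j+2}\}$ for $1\le j\le k+1$, and the end triangle.

Because of the end triangle, the three wires of $t$ are all on or all off. A matching of size $q$ gives a partition of $H_0$ into triangles, by turning on exactly its triples.

List the units wire by wire, each wire in its natural order. Then list the elements, in groups of one from each $Z_i$. Cut the list into consecutive *rows* of three units. Each row has one unit of each type, and the number of rows is $G=O(q\log q)$. For $c\ne0$, let $H_c$ be the graph which joins two units when they are in the same row.

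### *The Word $v$*

Divide the *symbols* $0,\dots,d-1$ into three nonempty types, with $0,1,2$ of type 3. Each unit is written as a list of all symbols of its type, each occurring once. Only the last symbol of the list needs to be specified.

Give each triple $t$ a distinct word $e_1\cdots e_k$ with $e_1,\dots,e_{k-1}\in\{0,1\}$ and $e_k=2$. In the first wire of $t$, the unit $g_{3j+2}$ has type 3. Let it end with $e_j$, for $1\le j\le k$. No other unit is to end with 2. The *name* of $t$ is the binary word

$$\kappa(t)=0\,1^{e_1}0\,1^{e_2}0\cdots1^{e_k}0 .$$

Every name ends with $0110$, and no name is a suffix of another.

Choose a prime $r$ with $4d\le r\le8d$, and put

$$\Delta=\Big\lfloor\frac{\gamma q}{200d^3}\Big\rfloor,\qquad m=rdG+\Delta,\qquad n=rdG+r .$$

For large $q$ we have $r\le\Delta/2$, so $n$, $m$ and $\Lambda_0$ satisfy the stated bounds.

Write out the $dG$ symbols of the list of units, and replace each symbol $a$ by the *run* $1^{2d+a}0$. This takes at most $3d^2G$ letters. Append a *tail* $1\cdots10$ to bring the length to $m$, and call the result $v$. The tail has more than $3d$ ones, so it contains the unique longest block of ones. Hence $v$ is not a power.

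From now on a run means one of the $rdG$ occurrences of runs in $v^r$. It has a copy, a unit, a symbol, and a *place*, which is its index among the runs of $v$. If run $\rho$ has symbol $a$, then $(\rho,i)$ denotes the node $i$ letters after its start, for $0\le i\le2d+a$.

### *Labels*

Each run gets a *label* $\lambda_\rho$, a partial function on the *slots* $0,\dots,d-1$. Put

$$\mu(\rho,i)=\lambda_\rho(i\bmod d),$$

leave $\mu$ undefined on tails, and extend it with period $rm$. Two labels are *compatible* if they agree wherever both are defined.

Every label has value 1 in slot 0 and value 0 in slots $1,\dots,d/2$. To describe the remaining slots, number the units and the rows. Color the units greedily with 37 colors, so that units at distance 1 or 2 in $H_0$ have different colors. Any two colors induce a subgraph whose components are single vertices or edges.

| Slots | Defined when | Value |
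|---|---|---|
| One for each type | the run's unit has this type | number of the unit |
| One for each $(i,j,e)$ with $e\in\{0,1\}$ | (bit $i$ of the copy) $\oplus$ (bit $j$ of the symbol) $=e$ | bit $i$ of the copy |
| One row slot | the copy is not 0 | number of the row |
| One for each pair of colors | the copy is 0 and the unit has one of these colors | least unit in its component for these colors |

This uses $670+2\lceil\log r\rceil\lceil\log d\rceil$ slots. That many are available if $d$ is a large enough constant. To make $Y=\{0,1\}$, replace each of the 670 integer-valued slots by $O(\log q)$ slots holding its binary digits. This does not affect compatibility, and $d=\Theta(\log q)$ suffices.

**LEMMA 3.** *Runs in the same place have compatible labels. Runs in different places have compatible labels if and only if they lie in the same copy $c$ and their units are equal or adjacent in $H_c$. In that case their symbols differ.*

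*Proof.* Runs in the same place have the same unit, row and symbol. In a slot $(i,j,e)$ the symbol determines the value. This proves the first statement.

Consider compatible runs in different places. If they had the same symbol, the type slot would put them in the same unit, and so in the same place. Thus their symbols differ, say in bit $j$. If their copies differed in bit $i$, one of the two slots $(i,j,e)$ would be defined for both runs, with different values. So they lie in the same copy $c$.

For $c\ne0$, the row slot shows that their units are equal or adjacent. For $c=0$, use a slot whose pair includes the colors of both units. The units lie in one component, so again they are equal or adjacent.

Conversely, runs of one copy agree in all slots $(i,j,e)$ that they share. Runs of the same unit and copy agree in all other slots too. Units adjacent in $H_c$ share no type slot. They share only the row slot if $c\ne0$, and only the slot of their two colors if $c=0$. There they agree. ∎

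The first statement is the condition required of $\mu$. So the data are now defined, and Lemma 1 gives property 1. There are at most $2\Lambda$ input strings, each of length at most $\Lambda$. Every period contributes at least one, so $N\ge\Lambda-m\ge\Lambda/2$.

A *cell* consists of all runs, in one copy $c$, of three units forming a triangle of $H_c$. It has exactly one run with each symbol, and its labels are pairwise compatible. Conversely, by Lemma 3, a set of pairwise compatible runs in distinct places has at most $d$ members. If it has $d$ members then every symbol occurs, and the symbols of each type come from a single unit. So the set is a cell.

### *Proof of Property 2*

A matching of size $q$ partitions copy 0 into $G$ cells. Partition the other copies by rows. Take a state $(C,i)$ for each of these cells $C$ and each $i$ modulo $d$, and one tail state for each copy. This makes $n$ states.

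On input 1, $(C,i)$ moves to $(C,i+1)$. On input 0, $(C,a)$ moves to $(C',0)$, where $C'$ contains the successor of the run of $C$ with symbol $a$. If that run is the last of its copy, the move is to the tail state instead. A tail state loops on 1, and moves on 0 to phase 0 of the first cell of the next copy, modulo $r$. The initial state is phase 0 of the first cell of copy 0. Here the first cell of a copy is the one containing its first run.

Then node $(\rho,i)$ reaches $(C,i\bmod d)$, where $\rho\in C$. Let the output of $(C,i)$ on 0 be the common value in slot $i$ of those labels of $C$ which are defined there. Let all states of copy $c\in\{0,1\}$ give output $c$ on input 1. Choose the other outputs arbitrarily. This automaton agrees with the data.

### *Automata with Fewer Than $m$ States*

Let $T$ be feasible with $|T|<m$, and fix an automaton which witnesses this. It has fewer than $m$ states. Write $s(\rho,i)$ for the state reached by node $(\rho,i)$.

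First we show that for $0\le i,i'\le d$,

$$s(\rho,i)=s(\rho',i')\ \text{ implies that $i\equiv i'\pmod d$ and that $\lambda_\rho,\lambda_{\rho'}$ are compatible.}\tag{2}$$

Apply $1^j0$ to this state, for $0\le j<d$. The data show that $\lambda_\rho(i+j)$ and $\lambda_{\rho'}(i'+j)$ agree whenever both are defined, with arguments taken modulo $d$. If $i\not\equiv i'$, some $j$ makes one argument 0 and puts the other in $1,\dots,d/2$, which is a conflict. This proves (2).

For each $i<d$, classify the runs by $s(\rho,i)$. By Lemma 2, the runs of a class are in distinct places. By (2), they are compatible. So each class has at most $d$ members, and there are at least $rG$ classes for each $i$.

Different values of $i<d$ use disjoint sets of states, by (2). Hence there are fewer than $m-(d-1)rG=rG+\Delta$ classes for $i=0$. Let $F$ of these have $d$ members, and call them *full*. They are cells. Counting runs gives $rdG\le F+(d-1)(rG+\Delta)$, so

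$$F\ge rG-(d-1)\Delta .$$

For a full cell $C$ and $0\le i\le d$, the state $s(\rho,i)$ is the same for all $\rho\in C$. Denote it by $[C,i]$.

Suppose $[C,i]=[C',i']$. By (2), $i\equiv i'$ and every label of $C$ is compatible with every label of $C'$. By Lemma 3, their runs with equal symbols are in the same place, and their runs with different symbols are in the same copy. So $C=C'$.

Thus the $dF$ states $[C,i]$ with $i<d$ are distinct. Each full cell with $[C,d]\ne[C,0]$ contributes a further state, different for different cells. The number of such cells is therefore less than $m-dF\le d^2\Delta$.

Call a full cell *sound* if $[C,d]=[C,0]$ and it does not contain the last run of its copy. Put $E=2d^2\Delta$. Since $r\le\Delta$, there are at least $rG-E$ sound cells.

For each sound $C$ and each $i$ modulo $d$, choose one string $u[C,i]\in T$ which reaches $[C,i]$. Call these strings *good*, and the other members of $T$ *bad*. The number $b$ of bad strings satisfies

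$$b<m-d(rG-E)\le2dE .$$

Good strings obey the following rule.

> **(∗)** If $u[C,a]\,1$ is good, it is $u[C,a+1]$. If $u[C,a]\,0$ is good, it is $u[C',0]$, where $C'$ contains the successor of the run of $C$ with symbol $a$.

The first part holds because the states of a sound cell form a cycle under input 1. For the second, let $\rho$ be that run and $\rho^+$ its successor. Then $s(\rho,2d+a)=[C,a]$, so input 0 leads to $s(\rho^+,0)$. If this equals $[C',i']$ with $i'<d$, then $i'=0$ by (2). Since $C'$ is an entire class, $\rho^+\in C'$.

### *Proof of Property 3*

The procedure is as follows. Let $W(T)$ be the set of triples whose name is a suffix of some string of $T$. Return those members of $W(T)$ which are disjoint from all its other members. This is always a matching. It remains to bound its size when $T$ is as above.

The sound cells of copy 0 are disjoint triangles of $H_0$. There are at least $G-E$ of them, since no copy has more than $G$. So they leave at most $3E$ units uncovered.

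Call a triple *damaged* if one of its wire units is uncovered. Call it *chosen* if it is undamaged and its wires are on. Chosen triples are pairwise disjoint, and at most $3E$ triples are damaged.

A covered element of $Z_1$ lies in a triangle $\{g_0,g_1,g_2\}$ belonging to a chosen or damaged triple. Different elements of $Z_1$ give different triples. Uncovered elements and damaged triples together number at most $3E$, so at least $q-3E$ triples are chosen.

*All but at most $2b$ chosen triples belong to $W(T)$.* Let $t$ be chosen, and let $L_1,\dots,L_{k+1}$ be the links of its first wire, regarded as sound cells of copy 0. None of their good strings is $\phi$, by (2), because the first run of $v$ is in no link.

Suppose that all these good strings have good parents. By (∗), $u[L_j,i]=u[L_j,0]1^i$ for $0\le i<d$. The parent of $u[L_j,0]$ is shorter than all of these, so it belongs to another cell. By (∗) again, $u[L_j,0]$ ends with 0.

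The only run outside $L_{j+1}$ whose successor is inside it is the last run of $g_{3j+2}$. For $1\le j\le k$, this run lies in $L_j$ and has symbol $e_j$. Hence

$$u[L_{j+1},0]=u[L_j,0]\,1^{e_j}0 .$$

So $u[L_{k+1},0]$ ends with $\kappa(t)$. Each bad string has at most two children, and different triples have different links. The supposition therefore fails for at most $2b$ chosen triples.

*The size of $W(T)$ exceeds the number of chosen triples by at most $3E+5b$.* A string ends with at most one name. So $|W(T)|$ is at most the number of strings $u0110$ in $T$. For at most $5b$ of these, one of $u,\ u0,\ u01,\ u011,\ u0110$ is bad.

In the other cases, (∗) gives $u0=u[C,0]$, $u011=u[C,2]$ and $u0110=u[C',0]$. Here $C'\ne C$, because the strings $u0$ and $u0110$ differ. So the run of $C$ with symbol 2 has its successor outside $C$, and must be the last of its unit. That unit is $g_{3k+2}$ in the first wire of some triple $t$, and $C$ does not contain $g_{3k+3}$.

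These two units are in the same row. Therefore $C$ lies in copy 0 and is the link $L_k$ of that wire, and $t$ is chosen or damaged. Moreover $t$ determines $u0=u[L_k,0]$. This proves the bound.

It follows that at most $3E+7b$ members of $W(T)$ are not chosen. Each of them meets at most three chosen triples. So the number of triples returned is at least

$$q-3E-2b-3(3E+7b)\ \ge\ q-50dE\ =\ q-100d^3\Delta\ \ge\ (1-\gamma/2)q .$$

This completes the proof of Theorem 3. ∎

## 7. THEOREM 4. STATE SELECTION IS NP-HARD, AND THE SCHEME IS OPTIMAL

**THEOREM 4.** *There is a constant $c>0$ such that the following hold for selection algorithms, which by definition ask only about prefix-complete sets and the given data. Let $U=\{0,1\}$, with unrestricted output alphabet.*

(a) *Unless $P=NP$, no polynomial time algorithm guarantees $|T|\le(1+c/\log N)\,\mathrm{opt}+\ell$.*

(b) *Under ETH, no polynomial time algorithm guarantees $|T|\le(1+c/\log\log N)\,\mathrm{opt}+\ell$.*

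(c) *Under ETH, no algorithm guarantees $|T|\le(1+\epsilon)\,\mathrm{opt}$, for every given $\epsilon>0$, in time $N^{2^{o(1/\epsilon)}}$.*

*If also $Y=\{0,1\}$, then* (a) *and* (b) *hold with $(\log N)^6$ and $(\log\log N)^6$ in the denominators.*

**COROLLARY.** *For two input and two output letters, a polynomial time selection algorithm which always returns a minimum feasible test set exists if and only if $P=NP$.*

### *Simulation of the Oracle*

Consider the data of Theorem 3. Suppose a selection algorithm is guaranteed to return a set of size less than $m$ whenever $\mathrm{opt}\le n$. Run it, and treat each question $T$ as follows.

If $|T|\ge m$, answer yes. Otherwise apply the procedure of property 3. If it yields more than $(1-\gamma)q$ triples, stop: the matching instance is positive. If it does not, answer no. By properties 1 and 3, every answer given is correct.

If the algorithm finishes, properties 2 and 3 show that the instance is positive exactly when the returned set has fewer than $m$ members. So the matching question is decided without an oracle, with polynomial overhead.

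### *Proof of Theorem 4*

With unrestricted outputs, $n=O(q\log q)$ and $m-n=\Omega(q)$. For (a), take $\Lambda=\Lambda_0$, so that $q\le N\le q^{O(1)}$. If $c$ is small enough, then $cn/\log N+\ell<m-n$ for large $q$. The simulation then decides the matching question in polynomial time.

Petrank's theorem gives a polynomial time reduction from 3-satisfiability. So ETH supplies a constant $0<\eta\le1/2$ such that the matching question cannot be decided in time $2^{O(q^\eta)}$.

For (b), take $\Lambda=2^{\lceil q^\eta\rceil}$. Then $\log\log N=\Theta(\log q)$ and $\ell=O(q^\eta)$. For small enough $c$, we again have $cn/\log\log N+\ell<m-n$. Time polynomial in $N$ is $2^{O(q^\eta)}$, a contradiction.

For (c), take $\Lambda=\Lambda_0$ and $\epsilon=(m-n)/(2n)=\Omega(1/\log q)$, decreasing $\epsilon$ to $\Theta(1/\log q)$ if necessary. The simulation takes time $2^{q^{o(1)}}$, again a contradiction.

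With two output letters, $n=O(q\log^3q)$ and $m-n=\Omega(q/\log^3q)$. The arguments for (a) and (b) then apply with the sixth powers.

The hardness part of the corollary follows from (a). Conversely, finding a feasible test set of a prescribed size, together with its automaton, is an *NP* search problem. If $P=NP$, it can be solved in polynomial time for each size up to $N$. ∎
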